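\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lam}{\mathcal{L}}

\begin{document}

\title{Global Velocity Statistics Do Not Identify\\ Nonlinearly Mixed Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Levin performs nonlinear blind source separation by requiring the joint distribution of states and velocities to factorize. This paper asks how much of that requirement can be dropped, for systems in thermal equilibrium on a two-dimensional torus. If the potential is constant, every smooth diffeomorphism with independent components is shown to be a uniform limit of $C^1$ diffeomorphisms whose two states are independent and whose two velocities are exactly independent of each other and, jointly, of either state alone. This is true whether or not the system is separable. For an arbitrary potential, independent states and independent velocities can still be obtained, if one output is given a reparameterization that is singular at one point. The first result is sharp for two free rotors: when the velocities are required to be independent, factorization of a family of marginals identifies the sources among $C^1$ diffeomorphisms if and only if one of those marginals contains both states and a velocity. The construction combines an explicit Gaussian mixture with convex integration.
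\end{abstract}

\section{Introduction}

Suppose that two independent processes can be seen only through sensors that mix them nonlinearly. How much of their independence has to be tested in order to undo the mixing? Let $x(t)$ denote the measurements, let $u=(u_1,u_2)$ be a candidate unmixing function, and let $\dot u$ be the time derivative of $u[x(t)]$. The conventional criterion of blind source separation (BSS) is
\begin{equation}
u_1\perp u_2, \tag{P}
\end{equation}
where $\perp$ denotes statistical independence. It has long been known that this criterion can be met by functions that have nothing to do with the sources \cite{Darmois,HP}. Levin \cite{Levin08,Levin17} replaces it with
\begin{equation}
(u_1,\dot u_1)\perp(u_2,\dot u_2). \tag{L}
\end{equation}

In \cite{Levin17}, this approach is distinguished from earlier derivative-based methods \cite{Ehsandoust,Lagrange} by its use of the \emph{local} velocity distributions, one for each neighborhood of state space, instead of the \emph{global} one. Local distributions are expensive, because the data must be divided among many bins. It would be a real improvement if one could supplement (P) with just
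\begin{equation}
\dot u_1\perp\dot u_2, \tag{V}
\end{equation}
or if one could bin the data along a single output at a time. Such a hope is reasonable, because these conditions already impose at least as many equations in two variables as there are unknown functions. This paper shows that neither improvement is possible.

We work with the kind of system that is used in \cite{Levin17} to motivate (L). Let $\T=\mathbb R/\mathbb Z$. A \emph{thermal system} consists of a smooth Riemannian metric $g$ on $\T^2$ (the mass matrix) and a smooth potential $U$. The state $x$ has density $e^{-U}$ with respect to Riemannian area, the additive constant in $U$ being chosen accordingly. Given $x$, the velocity is a centered Gaussian vector with covariance $g^{-1}(x)$. This is the Maxwell--Boltzmann distribution, and nothing else about the dynamics will be used.

A \emph{Darmois map} is a smooth diffeomorphism $f:\T^2\to\T^2$ for which $f(x)$ is uniformly distributed. Conditional distribution functions always provide one, and composing it with area-preserving diffeomorphisms provides all the others. Up to component-wise transformations, these are all the smooth diffeomorphisms satisfying (P).

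\begin{theorem}\label{main}
Let $f$ be a Darmois map of a thermal system with constant potential and any mass matrix. For every $\delta>0$ there is a $C^1$ diffeomorphism $u:\T^2\to\T^2$, uniformly within $\delta$ of $f$, such that $u(x)$ is uniformly distributed and each of the lists
\begin{equation}\label{lists}
(u_1,u_2),\qquad (u_1,\dot u_1,\dot u_2),\qquad (u_2,\dot u_1,\dot u_2)
\end{equation}
consists of mutually independent variables. The Lipschitz constants of $u$ and $u^{-1}$ are bounded independently of $\delta$.
\end{theorem}

\begin{theorem}\label{potential}
Let $f$ be a Darmois map of any thermal system. There is a smooth increasing diffeomorphism $h:(0,1)\to(0,\infty)$ with the following property. For every $\delta>0$ there is a $C^1$ diffeomorphism $y:\T^2\to\T^2$, uniformly within $\delta$ of $f$, such that $u=(h(y_1),y_2)$ satisfies \textup{(P)} and \textup{(V)}. Here $u$ is defined off the null curve $y_1=0$.
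\end{theorem}

Two of the four three-variable marginals are missing from (\ref{lists}). They give the conditions
\begin{equation}
(u_1,\dot u_1)\perp u_2,\qquad (u_2,\dot u_2)\perp u_1. \tag{A$_1$, A$_2$}
\end{equation}
Neither can be added to Theorem \ref{main}. By \emph{two rotors} we mean a thermal system with angles $s_1,s_2$, a constant diagonal mass matrix, and potential $U_1(s_1)+U_2(s_2)$. They are \emph{free} if the potential is constant.

\begin{theorem}\label{rigid}
For two rotors, a $C^1$ diffeomorphism $u:\T^2\to\T^2$ satisfying \textup{(V)}, \textup{(A$_1$)} and \textup{(A$_2$)} is a component-wise transformation of $(s_1,s_2)$, up to their order. For free rotors, \textup{(V)} and either one of \textup{(A$_1$)}, \textup{(A$_2$)} suffice.
\end{theorem}

These results are related to earlier work in several ways:
\begin{enumerate}
\item The spurious solutions in \cite{Darmois,HP,Buchholz} are constructed to satisfy (P). The positive results in \cite{Levin08,Levin17,HM,SO} use joint distributions containing all the states together with temporal information. The theorems above concern the criteria between these two extremes.
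\item An isolated solution of (P) and (V) can be read off from the familiar polar-coordinate counterexample to (P) (see \cite{JK}), applied to two identical harmonic oscillators. That example depends on a rotational symmetry under which (L) is ambiguous too. No symmetry is assumed here, and the solutions in Theorem \ref{main} approximate every Darmois map.
\item The construction belongs to the convex integration method that began with Nash \cite{Nash}. Producing a distribution of gradients by nested oscillations is standard \cite{KP}. Convex integration with a prescribed determinant is due to M\"uller and \v Sver\'ak \cite{MS}, and the lenses used below come from the two-well problem \cite{BJ}. The additional difficulty here is to obtain a prescribed distribution exactly, along every coordinate line, with a continuous derivative. The factorization (\ref{lukacs}) is a case of the classical beta--gamma independence \cite{Lukacs}.
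\end{enumerate}

Section \ref{method} proves Theorems \ref{main} and \ref{potential}. Section \ref{example} applies the construction to rotors and proves Theorem \ref{rigid}. The final section discusses consequences and limitations.

\section{Method}\label{method}

Let $X$ be the set of positive definite symmetric $2\times2$ matrices of determinant one. With the distance given by $\cosh d(G,G')=\frac12\operatorname{tr}(G^{-1}G')$, it is the hyperbolic plane. Each $B\in SL_2(\mathbb R)$ acts on it by the isometry $B\cdot G=BGB^T$.

We construct the inverse of the desired map. Call a $C^1$ diffeomorphism $w$ of $\T^2$ a \emph{chart} if $y=w^{-1}(x)$ is uniformly distributed. Given $y$, the velocity $\dot y$ is Gaussian with some covariance $C$. The Riemannian area element is $(\det C)^{-1/2}dy$, so $\det C=e^{-2U}$. We can therefore write
\begin{equation}\label{zeta}
\dot y=H\zeta,\qquad H=\operatorname{diag}(e^{-U(x)},1),
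\end{equation}
where, given $y$, the vector $\zeta$ is centered Gaussian with covariance $G_w(y)\in X$. If $\phi$ is a diffeomorphism with $\det D\phi=1$, then $w\circ\phi$ is also a chart, and
\begin{equation}\label{change}
G_{w\circ\phi}(y)=\big(H^{-1}D\phi(y)^{-1}H\big)\cdot G_w(\phi(y)),
\end{equation}
with $H$ evaluated at $w(\phi(y))$.

A \emph{line} will mean a circle on which $y_1$ or $y_2$ is constant. Our aim is to give $G_w$ the same carefully chosen distribution on every line. The next subsection does this in five steps. The first four are valid for any potential and are used again in Subsection \ref{anypotential}.

\subsection{Systems having a constant potential}

\noindent\textit{1. For $\alpha>0$, let $D\subset X$ be the open ball about $I$ of radius $R=\log(1+1/\alpha)$. There is a probability measure $\nu$ on $D$ with the following properties:}
\begin{itemize}
\item[a)] \textit{the Gaussian mixture $\int N(0,G)\,d\nu(G)$ has independent components;}
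\item[b)] \textit{$\nu$ has a density with respect to hyperbolic area, which is bounded below on $D$ by a positive constant and is continuous on an open subset of full area;}
\item[c)] \textit{$\nu$ is invariant under $G\mapsto G^{-1}$, the point reflection about $I$;}
\item[d)] \textit{the mass of any fixed ball tends to zero as $\alpha\to0$.}
\end{itemize}

Let the angle $\theta$ have density proportional to $|\sin2\theta|^{-1/2}$, put $n=(\cos\theta,\sin\theta)^T$, and let $\gamma$ be an independent standard normal variable. A change from polar coordinates shows that the density of $\gamma n$ is proportional to
\begin{equation}\label{lukacs}
|v_1|^{-1/2}e^{-v_1^2/2}\;|v_2|^{-1/2}e^{-v_2^2/2}.
\end{equation}
Take two independent copies of $(\gamma,n)$ and an independent standard Gaussian vector $\Gamma$. The vector $\sqrt\alpha\,\Gamma+(\gamma_1n_1+\gamma_2n_2)/\sqrt2$ has independent components, because each of its three independent summands does. Given the two angles, it is Gaussian with covariance
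\[
A=\alpha I+\tfrac12(n_1n_1^T+n_2n_2^T).
\]
Hence $p(v)=\E[(\det A)^{-1/2}\exp(-v^TA^{-1}v/2)]$ is a function of $v_1$ times a function of $v_2$.

Put $G=A^2/\det A\in X$. Since $\operatorname{tr}A=1+2\alpha$, a comparison of eigenvalues gives $G^{-1}=(1+2\alpha)A^{-1}-I$. Therefore
\[
p\big(\sqrt{1+2\alpha}\,v\big)\,e^{|v|^2/2}
=\E\big[(\det A)^{-1/2}\exp(-v^TG^{-1}v/2)\big].
\]
The left side is still a product. Define $\nu$ to be the distribution of $G$, weighted by $(\det A)^{-1/2}$ and normalized. This proves a).

The matrix $A$ is an affine function of $z=(e^{2i\theta_1}+e^{2i\theta_2})/2$, with eigenvalues $\alpha+(1\pm|z|)/2$. The map $z\mapsto G$ is a diffeomorphism of the closed unit disc onto $\bar D$. The map $(\theta_1,\theta_2)\mapsto z$ has bounded Jacobian and is a finite covering over $0<|z|<1$. This gives b), because the density of $\theta$ is bounded below and is continuous except at four points. Adding $\pi/2$ to both angles preserves their distribution and $\det A$, and it inverts $G$. This gives c). Finally,
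\[
\det A=\alpha(1+\alpha)+\tfrac14\sin^2(\theta_1-\theta_2),
\]
so the normalizing constant $\E(\det A)^{-1/2}$ diverges as $\alpha\to0$. When $G$ lies in a fixed ball, the eigenvalues of $A$ have bounded ratio and sum at least one, so the weight stays bounded. This gives d).

\medskip
\noindent\textit{2. If $\alpha$ is small enough, every finitely supported measure on $\bar D$ sufficiently near $\nu$ can be produced by four rounds of shearing, starting from any matrix in a prescribed bounded set.}

To make this precise, let $Z\ne0$ be a matrix with $Z^2=0$. The curve $t\mapsto(I+tZ)\cdot G$ is a horocycle, traversed at the constant speed $\|G^{-1/2}ZG^{1/2}\|$. All horocycles arise in this way. Two distinct points are joined by two horocyclic arcs, each of length
\[
\ell(G,G')=2\sinh\big(d(G,G')/2\big).
\]
We say that $G$ \emph{splits} into $G_1,G_2$ with weights $\theta,1-\theta$, where $0<\theta<1$, if $G_i=(I+t_iZ)\cdot G$ and $\theta t_1+(1-\theta)t_2=0$. The trivial case $t_1=t_2=0$ is allowed.

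Let $\Lam_0(G)=\{\delta_G\}$. Let $\Lam_{j+1}(G)$ be the convex hull of the measures $\theta\mu_1+(1-\theta)\mu_2$, taken over all such splittings and all $\mu_i\in\Lam_j(G_i)$. For fixed $G'$, the function $\cosh d(G',\cdot)$ is a convex quadratic along each horocycle. Consequently, a closed ball that carries a measure in $\Lam_j(G)$ contains $G$ and every arc used to produce that measure.

Give the probability measures on $\bar D$ the weak topology. Call a pair $(G,\kappa)$ \emph{stable} if it has a neighborhood in which $\kappa'\in\Lam_4(G')$ for every pair $(G',\kappa')$ with $\kappa'$ finitely supported. The stable pairs form an open set. For fixed $G$, they are convex in $\kappa$. Indeed, if finitely supported measures converge to a convex combination, optimal couplings decompose them into the same combination of finitely supported measures converging to its terms.

We first treat two atoms. Put $\sigma(a)=\log\cosh a$, and suppose that $d(G_1,G_2)=2a$. In the upper half-plane model, place these points at $i\pm\sinh a$. Their geodesic midpoint is $c=i\cosh a$, and one of the arcs joining them is horizontal. Thus the lens bounded by the two arcs contains the ball of radius $\sigma(a)$ about $c$. The midpoints $M_\pm$ of the two arcs lie opposite each other on the boundary of this ball.

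By the same calculation, the lens between $M_+$ and $M_-$ contains the ball of radius $\sigma(\sigma(a))$ about $c$. An interior point of this second lens splits into two of its boundary points. Each boundary point equals one of $M_\pm$ or splits into them. Each of $M_\pm$ splits equally into $G_1,G_2$. Hence
\begin{equation}\label{pair}
\tfrac12(\delta_{G_1}+\delta_{G_2})\in\Lam_3(G)
\quad\text{if}\quad d(G,c)<\sigma(\sigma(a)).
\end{equation}

Next, suppose that $\mu\in\Lam_3(G')$ whenever $d(G,G')\le\beta$. If $\lambda$ is a finitely supported positive measure and $m\mu+\lambda$ has mass one, then
\begin{equation}\label{recoil}
m\mu+\lambda\in\Lam_4(G)
\quad\text{if}\quad \int\ell(G,Q)\,d\lambda(Q)\le\beta m.
\end{equation}
To see this, extend an arc from an atom $Q\ne G$ through $G$ by the length $\beta$, ending at $G'$. Then $G$ splits into $Q$ and $G'$ with weights in the ratio $\beta:\ell(G,Q)$. So $\delta_Q+\beta^{-1}\ell(G,Q)\mu$ is a multiple of a member of $\Lam_4(G)$, as it also is when $Q=G$. Sum over the atoms of $\lambda$ and add the unused multiple of $\mu$.

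Now let $\kappa$ be invariant under the point reflection $\iota$ about $c$, and let $\Omega$ be the closed ball of radius $a$ about $c$. We claim that $(G,\kappa)$ is stable if, for some $\beta>0$,
\begin{equation}\label{criterion}
d(G,c)+\beta<\sigma(\sigma(a)),\qquad
\int_\Omega\ell(G,Q)\,d\kappa(Q)<\beta\,\kappa(X\setminus\Omega).
\end{equation}
Let $(G_n,\kappa_n)\to(G,\kappa)$, with $\kappa_n$ finitely supported. Both $\kappa_n$ and its reflection tend to $\kappa$. Hence there are couplings $\pi_n$ of $\kappa_n$ with itself that converge to the distribution of $(Q,\iota Q)$, where $Q\sim\kappa$.

Call a pair of points good if their distance exceeds $2a$ and their midpoint is at distance less than $\gamma$ from $c$. Here $\gamma>0$ is smaller than the slack in the first inequality of (\ref{criterion}). The good pairs form an open set, which contains $(Q,\iota Q)$ exactly when $Q\notin\Omega$. Separate the good pairs from the others to write
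\[
\kappa_n=\int\tfrac12(\delta_{Q_1}+\delta_{Q_2})\,d\pi_n=m_n\mu_n+\lambda_n.
\]
For large $n$, (\ref{pair}) gives $\mu_n\in\Lam_3(G')$ whenever $d(G_n,G')\le\beta$. The portmanteau theorem gives $\int\ell(G_n,Q)\,d\lambda_n<\beta m_n$. The claim follows from (\ref{recoil}).

We need two instances of (\ref{criterion}). First, let $\omega$ be normalized area on an annulus $\{s\le d(c,\cdot)\le2s\}\subset D$. Taking $a=s/2$ and $\beta$ small shows that $(c,\omega)$ is stable. Second, given $r_0$, take $c=I$, $\beta=1$, and $a$ so large that $\sigma(\sigma(a))>r_0+1$. By c) and d), for all sufficiently small $\alpha$, the pair $(G,\nu)$ is stable whenever $d(I,G)\le r_0$.

From now on, put $w_0=f^{-1}$ and fix $\alpha$ so that $(G_{w_0}(y),\nu)$ is stable for every $y$.

\medskip
\noindent\textit{3. The measure $\nu$ is divided into small stable pieces. For every $r>0$ there are a closed ball $D'\subset D$, finitely many distinct points $c_b\in D'$, and open sets $O_b$ covering $D'$, together with a decomposition}
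\begin{equation}\label{pieces}
\nu=\sum_b m_b\kappa_b,\qquad m_b>0,
\end{equation}
\textit{into probability measures, such that $(G,\kappa_b)$ is stable for every $G\in O_b$. The set $O_b$ contains $c_b$ and no other center. The open ball of radius $r$ about $c_b$ contains $O_b$ and carries $\kappa_b$.}

All annuli in this step have the form used in step 2 and have outer radius less than $r/2$. We choose three finite families of them.

For the first family, choose annular measures $\omega_i$ whose centers $c_i$ come within distance less than $r/2$ of every point of $\bar D$. By openness, there is $\theta>0$ such that $(c_i,(1-t)\omega_i+t\lambda)$ is stable for all $i$, all $t\in[0,\theta]$, and every probability measure $\lambda$ on $\bar D$. By b), there is $m>0$ with $m\sum_i\omega_i\le\nu/2$.

The density of $\nu-m\sum_i\omega_i$ is bounded below and is continuous on an open set of full area. By Vitali's covering theorem, almost all of $D$ is a disjoint union of annuli on each of which this density has relative oscillation below any prescribed bound. Keep finitely many of them. Give each a constant density equal to a fixed fraction, close to one, of the minimum there. This second family can be chosen so that the remainder has mass less than $m\theta$ and still has density bounded below.

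Let $D'$ be a closed ball in $D$ containing the centers of both families in its interior. Every $c\in D'$ is the center of an annular measure that is stable from a neighborhood of $c$ of radius less than $r/2$. Finitely many such neighborhoods cover $D'$. Their measures form the third family. Give them positive weights so small that the remainder stays nonnegative.

Divide the final remainder among the first family, assigning each point to a center at distance less than $r/2$. The choice of $\theta$ ensures that the resulting normalized measures are stable from their centers. For the first two families, let $O_b$ be a neighborhood of the center, of radius less than $r/2$, on which stability persists. Finally, move the centers within $O_b\cap D'$ to make them distinct, and remove from each $O_b$ the other centers. This gives all the stated properties.

\medskip
\noindent\textit{4. A family of splittings is approximately carried out by a smooth area-preserving map, with small error on every line.}

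Besides line averages, we must control one more quantity. For $j\ge1$, define a \emph{path} to be a list of $2j+1$ points of $\T^2$ of the form
\begin{equation}\label{path}
(a_0,b_1),\ (a_1,b_1),\ (a_1,b_2),\ \ldots,\ (a_j,b_j),\ (a_j,b_{j+1}).
\end{equation}
For a function $\psi$, let $W_j\psi(a_0,b_{j+1})$ be the product of its values at these points, integrated over the other $2j$ variables.

Let $w$ be a smooth chart, and let $D'$ and $c_b$ be as in step 3. Suppose that $p_b$ are continuous functions such that
\begin{equation}\label{atomic}
\mu(y)=\sum_b p_b(y)\delta_{c_b}\in\Lam_4(G_w(y))
\end{equation}
for every $y$. Suppose also that $\mu(y)$ is carried by the closed ball of radius $\rho\le4R$ about $G_w(y)$. Let $\chi_b:X\to[0,1]$ be smooth, equal to one at $c_b$ and zero at the other centers, and fix $j$.

\emph{Then there is a sequence of smooth diffeomorphisms $\phi$ with $\det D\phi=1$, converging uniformly to the identity, such that}
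\begin{equation}\label{amplitude}
\|D\phi-I\|_\infty\le\Lambda\rho,
\end{equation}
\emph{where $\Lambda$ depends only on $R$ and $\max|U|$. Moreover, with $\psi_b=\chi_b(G_{w\circ\phi})$, the following tend uniformly to zero: the distance from $G_{w\circ\phi}$ to $D'$, the line averages of $\psi_b-p_b$, and $W_j\psi_b-W_jp_b$.}

We begin the proof with a single splitting in a square. After rescaling $t_1,t_2$, write $Z=n^\perp n^T$ with $|n|=1$. Choose a smooth periodic function $\Psi$ such that $\Psi''$ lies between $-t_1$ and $-t_2$ and takes these two values on intervals in nearly the required proportions. This is possible because the weighted mean of the $t_i$ is zero. Let $\vartheta$ be a smooth cutoff with values in $[0,1]$, compactly supported in the square and equal to one on most of it. The field
\[
\nabla^\perp\big[\epsilon^2\vartheta(y)\Psi(n\cdot y/\epsilon)\big]
=\epsilon\,\vartheta(y)\Psi'(n\cdot y/\epsilon)\,n^\perp+O(\epsilon^2)
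\]
is divergence-free and has derivative $\vartheta\Psi''Z+O(\epsilon)$. During unit time, its flow changes both $y$ and $n\cdot y/\epsilon$ by $O(\epsilon)$. The time-one map therefore satisfies
\[
D\phi^{-1}=I-\vartheta\Psi''Z+O(\epsilon),
\]
where $D\phi^{-1}$ means the inverse matrix. The error vanishes at points whose trajectories stay in the interior of $\{\vartheta=1\}$.

To perform another splitting, nearly fill the open sets where the derivative is constant with smaller squares, repeat the construction there, and compose. To form a convex combination, use different constructions in different small squares. Thus, for a fixed $y^*$ and any $\eta>0$, the splittings that produce $\mu(y^*)$ give a smooth area-preserving \emph{model map} of a square, equal to the identity near its boundary. We conjugate each $Z$ by $H(w(y^*))$, as required by (\ref{change}). The matrix $H^{-1}D\phi^{-1}H$ of the model is then everywhere within $\eta$ of a product of at most four shears that takes $G_w(y^*)$ to a point on one of the arcs. The distribution of its action on $G_w(y^*)$ is within $\eta$ of $\mu(y^*)$ in total variation.

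Every arc lies in $D'$ and has length at most $2\sinh\rho$. Each shear consequently differs from $I$ by at most $2e^R\sinh\rho$. For small $\eta$, this gives (\ref{amplitude}).

We now assemble the models at random. Fix one model for each point of a finite $\eta$-net of $\T^2$. Tile $\T^2$ with square \emph{cells} of side $\epsilon\le\eta$, tilted at $45^\circ$ to the axes. In each cell, lay a parallel grid of side $\eta\epsilon$, translated uniformly at random and independently of the other cells. In every grid square wholly inside the cell, place a rescaled copy of the model for a net point nearest the cell's center. Let $\phi$ be the identity elsewhere.

For every outcome, $\phi$ is a smooth area-preserving diffeomorphism that satisfies (\ref{amplitude}) and moves points by at most $2\eta\epsilon$. By (\ref{change}), the distance from $G_{w\circ\phi}$ to $D'$ is $o(1)$. Here and below, $o(1)$ refers to $\eta\to0$, uniformly in $\epsilon\le\eta$.

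The \emph{core} of a cell consists of its points at distance at least $2\eta\epsilon$ from its boundary. A point in the core is uniformly placed relative to its grid square, and that square lies in the cell. Hence the distribution of $(\phi(y)-y,D\phi(y))$ is the same throughout the core, and there
\begin{equation}\label{mean}
\E\psi_b(y)=p_b(y)+o(1).
\end{equation}
Because the cells are tilted, every line meets $O(1/\epsilon)$ cells and has length $O(\eta)$ outside their cores. The expected line averages of $\psi_b-p_b$ are therefore $o(1)$.

The same is true of $W_j\psi_b-W_jp_b$. Indeed, outside a set of integration variables of measure $O(\eta+\epsilon)$, the points (\ref{path}) lie in the cores of distinct cells. Their values of $\psi_b$ are then independent, and (\ref{mean}) applies to each.

It remains to pass from expectations to one outcome. McDiarmid's inequality \cite{McDiarmid} states that if changing the $i$th of finitely many independent inputs changes $F$ by at most $d_i$, then
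\begin{equation}\label{mcd}
\Pr(|F-\E F|>\eta)\le2\exp\Big(-2\eta^2\Big/\sum_i d_i^2\Big).
\end{equation}
A line average depends on $O(1/\epsilon)$ cells, each with influence $O(\epsilon)$. For $W_j\psi_b(y)$, the $O(1/\epsilon)$ cells meeting the two lines through $y$ have influence $O(\epsilon)$, and the remaining $O(\epsilon^{-2})$ have influence $O(\epsilon^2)$. In both cases, $\sum d_i^2=O(\epsilon)$.

For fixed $\eta$, these quantities are $O(1/\epsilon)$-Lipschitz in the position of the line or of $y$. Apply (\ref{mcd}) on a net of mesh $\epsilon^2$, and take a union bound. For sufficiently small $\epsilon$, some outcome has all the quantities uniformly within $2\eta$ of their expectations. Letting $\eta\to0$ completes this step.

\medskip
\noindent\textit{5. The errors of each approximation are assigned to later approximations. The resulting charts converge in $C^1$, and in the limit $G_w$ has distribution exactly $\nu$ on every line.}

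We first show how an error can be moved to the places where it can be corrected. Suppose that $\psi:\T^2\to[0,1]$ is continuous and $W_j\psi\ge c>0$. For every continuous function $e$, there is a continuous function $F$ with the same line averages as $e$ and with
\begin{equation}\label{move}
|F|\le(2j+1)c^{-1}\|e\|_\infty\,\psi.
\end{equation}
To construct it, give the path (\ref{path}) the weight $(e/W_j\psi)(a_0,b_{j+1})$ times the product of $\psi$ over its points. Deposit this weight at those points with signs $+,-,\ldots,+$, and integrate over all paths. The two marginals of the alternating sum telescope to $\delta_{a_0}$ and $\delta_{b_{j+1}}$. So the resulting measure has the same marginals as $e(y)\,dy$. Each of its $2j+1$ terms has a continuous density bounded by $c^{-1}\|e\|_\infty\psi$. This proves (\ref{move}).

A \emph{plan of radius $\rho$} for a smooth chart $w$ is a family of probability measures $K(y)$ of the following kind. It is a finite combination, with continuous nonnegative coefficients, of measures dominated by multiples of $\nu$, and:
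\begin{itemize}
\item[i)] $(G_w(y),K(y))$ is stable for every $y$;
\item[ii)] $K(y)$ is carried by the closed ball of radius $\rho$ about $G_w(y)$;
\item[iii)] the average of $K$ on every line is $\nu$.
\end{itemize}
By step 2, $K\equiv\nu$ is a plan of radius $2R$ for $w_0$.

We claim that if $w$ has a plan of radius $\rho\le2R$, then some $w\circ\phi$ has a plan of radius $\rho/2$. Here $\phi$ is smooth, area-preserving and arbitrarily close to the identity in the uniform norm, and $\|D\phi-I\|_\infty\le2\Lambda\rho$.

Write $K(y)=k(y,\cdot)\nu$. Apply step 3 with $r\le\rho/8$, and define
\[
p_b(y)=m_b\int k(y,Q)\,d\kappa_b(Q).
\]
These functions are continuous and nonnegative, and their sum is one. By iii), every line average of $p_b$ equals $m_b$. By (\ref{pieces}), the measure $\mu(y)=\sum_b p_b(y)\delta_{c_b}$ is obtained from $K(y)$ by moving mass a distance less than $r$. The pairs $(G_w(y),K(y))$ form a compact set of stable pairs. We can therefore fix $r$ so small that (\ref{atomic}) holds for every $y$. Step 4 then applies with radius $2\rho$.

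For the $\chi_b$, take a smooth partition of unity subordinate to the $O_b$ on a closed ball $D''\subset D$ containing $D'$ in its interior. Choose $j$ so that every $W_jp_b$ is strictly positive. To see that this is possible, consider the continuous nonnegative kernel
\[
S(z,z')=\int p_b(a,z)p_b(a,z')\,da.
\]
It is at least $m_b^2$ on the diagonal, so it is positive near the diagonal. Since $\T$ is connected and compact, all sufficiently high powers of $S$ are positive everywhere. The function $W_jp_b$ is the kernel of $p_bS^j$, and is then positive too.

Next, we leave room for corrections of either sign. Call distinct indices adjacent if their centers are at distance less than $2r$. This graph is connected, because the $r$-balls about the centers cover $\bar D$. Let $\Pi$ be the stochastic matrix with $\Pi_{bb'}=\theta/m_b$ for adjacent indices and with all other off-diagonal entries zero. The row vector $m=(m_b)$ satisfies $m\Pi=m$. By convexity, openness and compactness, we can fix $\theta>0$ so small that $\Pi$ has positive diagonal and all the pairs
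\begin{equation}\label{base}
\Big(G,\ \sum_b(\chi(G)\Pi)_b\,\kappa_b\Big),\qquad G\in D'',
\end{equation}
are stable.

All these choices precede that of $\phi$. Now take the sequence from step 4 and put $t^0=\psi\Pi$. Eventually $G_{w\circ\phi}$ takes values in $D''$, and all $W_j\psi_b$ exceed a fixed $c>0$. Let $E_i$ denote averaging in $y_i$, and set
\[
e=(E_1+E_2-E_1E_2)(t^0-m).
\]
This vector has the same line averages as $t^0-m$. It tends uniformly to zero, and its components sum to zero. Using the oriented edges of a fixed spanning tree, write
\[
e=\sum_{(b,b')}e_{bb'}(\mathbf e_b-\mathbf e_{b'}),
\]
where the $\mathbf e_b$ are coordinate vectors. The continuous coefficients $e_{bb'}$ tend uniformly to zero. Apply (\ref{move}) to $e_{bb'}$ and $\psi_b$, obtaining $F_{bb'}$, and define
\begin{equation}\label{correct}
t=t^0-\sum_{(b,b')}F_{bb'}(\mathbf e_b-\mathbf e_{b'}),
\qquad K'(y)=\sum_b t_b(y)\kappa_b.
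\end{equation}

The components of $t$ sum to one, and its line averages are exactly $m$. Both $t_b^0$ and $t_{b'}^0$ are at least a fixed positive multiple of $\psi_b$, while $|F_{bb'}|$ is at most a vanishing multiple of $\psi_b$. So $t$ is eventually nonnegative and vanishes wherever the corresponding component of $t^0$ does. It follows that $K'(y)$ is carried within distance $4r\le\rho/2$ of $G_{w\circ\phi}(y)$. Finally, $(G_{w\circ\phi}(y),K'(y))$ approaches the compact set (\ref{base}) uniformly, so it is eventually stable. This proves the claim.

Iteration gives smooth charts $w_{n+1}=w_n\circ\phi_n$ with plans of radius $\rho_n=2^{1-n}R$. Their derivatives obey
\begin{equation}\label{lip}
\|Dw_n\|_\infty\le L:=\|Dw_0\|_\infty\prod_{i\ge0}(1+2\Lambda\rho_i)<\infty.
\end{equation}
Choose $\phi_n$ so close to the identity that $\|Dw_n\circ\phi_n-Dw_n\|_\infty\le2^{-n}$ and that the sum of the uniform distances between successive charts is as small as desired. Then $\|Dw_{n+1}-Dw_n\|_\infty=O(2^{-n})$, so $w_n$ converges in $C^1$ to a map $w$.

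The Jacobian of a chart is, up to sign, the reciprocal of the state density. It is therefore bounded away from zero, and $w$ is a covering map. Being homotopic to $w_0$, it has one sheet. Thus $w$ is a $C^1$ diffeomorphism, and it is a chart by passage to the limit. Its inverse $u$ can be made uniformly within $\delta$ of $f$. The Jacobian bound and (\ref{lip}) give Lipschitz bounds that do not depend on $\delta$.

Since $G_{w_n}\to G_w$ uniformly and $\rho_n\to0$, properties ii) and iii) imply that $G_w$ has distribution $\nu$ on every line. By step 1, the conditional distribution of $\zeta$ given either one of $u_1,u_2$ is a fixed product distribution. When $U$ is constant, (\ref{zeta}) gives the same conclusion for $\dot u$. This proves Theorem \ref{main}. \qed

\subsection{Systems having any potential}\label{anypotential}

If $U$ is not constant, the first velocity in (\ref{zeta}) contains the random factor $e^{-U}$. It would suffice to make $G_w$ independent of this factor. However, the level sets of $U$ may shrink to a point, and a continuous $G_w$ cannot have distribution $\nu$ on all of them. The purpose of $h$ is to replace them with curves that go around the torus.

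For a large constant $M$, put
\[
\xi(t)=-M\cot\pi t,\qquad h(t)=\int_0^t e^{\xi(s)}\,ds,\qquad 0<t<1.
\]
Let $T(t,l)$ be the time-$l$ flow of the smooth vector field $-\sin^2(\pi t)/(\pi M)$ on $\T$. Then $\xi(T(t,l))=\xi(t)-l$ for $t\ne0$. Define $\tau_w(y)=T(y_1,U(w(y)))$. The velocities of $u=(h(y_1),y_2)$ are
\begin{equation}\label{vel}
\dot u_1=e^{\xi(\tau_w(y))}\zeta_1,\qquad \dot u_2=\zeta_2.
\end{equation}
It is thus enough to make $G_w$ independent of $\tau_w$, with distribution $\nu$.

The constant $L$ in (\ref{lip}) does not depend on $M$. For bounded $l$, the function $T(t,l)$ tends to $t$ in $C^1$ as $M\to\infty$. Fix $M$ so that
\[
|\nabla\tau_w-(1,0)|<1/10\quad\text{whenever}\quad\|Dw\|_\infty\le L.
\]
This covers every chart in the iteration and every outcome of the random construction. Each level set of $\tau_w$ is a graph over $y_2$ with slope at most $1/9$ in absolute value. Put
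\[
J_{w,c}F=\int_{\tau_w=c}\frac{F}{\partial_1\tau_w}\,dy_2.
\]
As a function of $c$, this is the density of the image of $F\,dy$ under $\tau_w$. Steps 1--3 are unchanged, and the last two are modified as follows.

\medskip
\noindent\textit{4. The maps $\phi$ can be chosen so that $J_{w\circ\phi,c}\psi_b-J_{w,c}p_b$ tends to zero uniformly in $c$.}

Use the same random construction. The level curves are uniformly transverse to the sides of the cells. Their parts outside the cores therefore contribute $O(\eta)$.

In a given core, $(\phi(y)-y,D\phi(y))$ has the distribution of a single random pair $(\Delta,B)$, with $|\Delta|\le2\eta\epsilon$. Consider the expected image under $\tau_{w\circ\phi}$ of the measure $\psi_b\,dy$ on this core. By Fubini's theorem, it is unchanged if $\phi(y)$ is replaced by $y+\Delta$ and $D\phi(y)$ by $B$ in the formulas for $\tau_{w\circ\phi}$ and $\psi_b$. Both expected measures have continuous densities, by transversality, so these densities agree at every $c$.

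After this replacement, the function defining the level curves differs from $\tau_w$ by $O(\eta\epsilon)$ in $C^1$. The endpoints of the $y_2$-interval on which a level curve lies in the core therefore move by $O(\eta\epsilon)$. The replacement for $\psi_b$ varies by $O(\epsilon)$ over the core, and its mean is given by (\ref{mean}). Hence the core's expected contribution differs from its contribution to $J_{w,c}p_b$ by $o(1)\epsilon$. Only $O(1/\epsilon)$ cells can contribute, so
\[
\E J_{w\circ\phi,c}\psi_b=J_{w,c}p_b+o(1).
\]
Each of those cells has influence $O(\epsilon)$. For fixed $\eta$, the integral is $O(1/\epsilon)$-Lipschitz in $c$. Inequality (\ref{mcd}) and a net in $c$ finish the argument as before.

\medskip
\noindent\textit{5. The iteration is carried out with condition} iii) \textit{replaced by $J_{w,c}(K-\nu)=0$ for every $c$.}

The initial plan is again $K\equiv\nu$. With the same definition of $p_b$, we now have $J_{w,c}p_b=m_bJ_{w,c}1$. Abbreviate $J_{w\circ\phi,c}$ to $J_c$. Summing the conclusion of step 4 over $b$ shows that $J_c1-J_{w,c}1\to0$. Hence
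\[
e(c)=J_c(t^0-m)\longrightarrow0
\]
uniformly, and eventually $J_c\psi_b\ge m_b/2$. Decompose $e(c)$ along the spanning tree. In place of (\ref{move}), use
\[
F_{bb'}(y)=\frac{e_{bb'}(c)}{J_c\psi_b}\,\psi_b(y),
\qquad c=\tau_{w\circ\phi}(y).
\]
This is continuous, is bounded by a vanishing multiple of $\psi_b$, and satisfies $J_cF_{bb'}=e_{bb'}(c)$. So (\ref{correct}) defines the next plan, and the charts converge in $C^1$ as before.

For continuous functions $F$ on $\T$ and $\Phi$ on $\bar D$, the $n$th plan satisfies
\[
\int F(\tau_{w_n}(y))\Big(\int\Phi\,dK_n(y)\Big)dy
=\int F(\tau_{w_n}(y))\,dy\int\Phi\,d\nu.
\]
In the limit, $G_w$ is independent of $\tau_w$ and has distribution $\nu$. By step 1, the variables $\tau_w,\zeta_1,\zeta_2$ are mutually independent. Equation (\ref{vel}) gives (V), and the uniform distribution of $y$ gives (P). This proves Theorem \ref{potential}. \qed

\section{Example}\label{example}

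Consider two free rotors, with their angles measured in turns. The map
\[
f(s)=(2s_1+s_2,\ s_1+s_2)\pmod 1
\]
is a Darmois map. It is as poor a separation as one could ask for, since each output is independent of each source taken alone. Theorem \ref{main} gives $C^1$ diffeomorphisms arbitrarily close to it for which all three distributions in (\ref{lists}) factorize exactly. Because an unknown mixing diffeomorphism can be absorbed into the unmixing function, these spurious solutions are present for every such choice of sensors.

We now prove Theorem \ref{rigid}. Rescale the angles so that the metric is Euclidean and the torus is the quotient of the plane by a rectangular lattice. Lift $u$ to a diffeomorphism of the plane.

Suppose that (A$_1$) holds. Then $\E[\dot u_1^2\mid u]=|\nabla u_1|^2$ is a function of $u_1$ alone. By continuity this is true everywhere. An increasing $C^1$ transformation of $u_1$ therefore gives a function $a$ with $|\nabla a|=1$.

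We recall why such a function is affine. By Peano's theorem, it has a complete gradient curve. This curve has unit speed, and the $1$-Lipschitz function $a$ increases along it at unit rate. So the curve is a straight line $s_0+te$, with $|e|=1$. For every $s$ and $t$,
\[
|a(s)-a(s_0)-t|\le|s-s_0-te|.
\]
Letting $t\to\pm\infty$ gives $a(s)=a(s_0)+e\cdot(s-s_0)$. Thus $u_1=h_1(e_1\cdot s)$ for a unit vector $e_1$, where $h_1'$ never vanishes.

If (A$_2$) also holds, then likewise $u_2=h_2(e_2\cdot s)$. Condition (V) gives
\[
0=\E[\dot u_1\dot u_2]=(e_1\cdot e_2)\,\E[h_1'h_2'].
\]
Each derivative has a constant sign, so $e_1$ and $e_2$ are perpendicular.

For free rotors, this conclusion can be reached without (A$_2$). Use orthonormal coordinates $(a,b)$ with $u_1=h_1(a)$. The level sets of $u_1$ on the torus are parallel circles of a common length $l$, and the conditional distribution on each is uniform. The function $u_2$ maps each circle diffeomorphically onto $\T$. By (P), it always produces the same continuous positive density $q$. Therefore $|\partial_bu_2|=1/(l\,q(u_2))$, and
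\[
\beta=\E[(\partial_bu_2)^2\mid u_1]
\]
is constant. The velocities are
\[
\dot u_1=h_1'v_a,\qquad \dot u_2=(\partial_au_2)v_a+(\partial_bu_2)v_b,
\]
where $v_a,v_b$ are independent standard normal variables, independent of the state. Since $|h_1'|$ is bounded below and is a function of $u_1$,
\[
\E\big[\dot u_2^2\ \big|\ |\dot u_1|<\epsilon\big]=\beta+O(\epsilon^2).
\]
By (V), the left side equals $\E\dot u_2^2=\beta+\E(\partial_au_2)^2$. Hence $\partial_au_2=0$. The case of (A$_2$) is symmetric.

In all cases, $u=(h_1(a),h_2(b))$ in orthonormal coordinates. Because $u$ is a diffeomorphism of tori, the lattice has a basis directed along the $a$ and $b$ axes. These axes are then parallel to the sides of the lattice's Voronoi rectangle, as are the source axes. This proves Theorem \ref{rigid}. \qed

\medskip
For two free rotors, the criteria obtained by marginalizing (L) are now classified. \emph{A family of such conditions that includes \textup{(V)} identifies the sources among $C^1$ diffeomorphisms if and only if one of its members involves both states and at least one velocity.} Such a member implies (A$_1$) or (A$_2$), so Theorem \ref{rigid} applies. Every other member follows from the independence in (\ref{lists}).

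The failure of (P) and (V) extends to any number $N\ge2$ of sources. Take $N$ free rotors and apply the construction to disjoint pairs. All the output states are mutually independent. So are all the output velocities, together with any selection of at most one state from each pair.

\section{Conclusion}

For thermal systems on the two-torus with constant potential, the $C^1$ solutions of the conditions in (\ref{lists}) approximate every smooth solution of (P). For free rotors, either remaining three-variable condition removes all the spurious solutions. Within this family of criteria, Levin's use of velocity distributions that are local in both state variables is therefore necessary.

We close with some comments:
\begin{enumerate}
\item The weaker criteria cannot decide whether a system is separable. If a $C^1$ diffeomorphism satisfies (L), the local velocity covariance has the form $\operatorname{diag}(c_1(u_1),c_2(u_2))$. A component-wise transformation then makes it constant, so the system is isometric to a flat torus. Theorem \ref{main} nevertheless applies to every curved metric. Moreover, $\nu$ depends only on $\alpha$, which may be any sufficiently small number. Any two constant-potential systems of the same area can therefore be given identical distributions for the three lists in (\ref{lists}).

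\item The hypothesis on the potential in Theorem \ref{main} cannot simply be deleted. If $u(x)$ is uniform, the conditional density of $\dot u$ at zero is $e^U/(2\pi)$. Independence of $u_1$ and $\dot u$ thus forces $\E[e^U\mid u_1]$ to be constant. This condition passes to uniform limits, so $f$ would have to satisfy it too. We do not know whether the singularity of $h$ in Theorem \ref{potential} can be removed.

\item The exact solutions are $C^1$, which is the regularity needed to transform velocities. We do not know whether they can be made $C^2$. However, the solutions in Theorem \ref{main} are $C^1$ limits of the smooth maps $w_n^{-1}$. These have uniformly bounded distortion, satisfy (P) exactly, and satisfy the other two factorizations with total variation error tending to zero. Restricting the search to smooth maps with the same distortion bound therefore gives no stable recovery of the sources.

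\item The theorems concern Gaussian local velocity distributions, and the approximation of arbitrary Darmois maps is proved only in two dimensions. They are statements about independence criteria. An algorithm that also uses temporal order, or restricts the form of the mixing function, has information that these criteria lack.
\end{enumerate}

\end{document}
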